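# Efficient current status linear regression with finite or infinite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an estimate of the regression parameter in the current status linear regression model that is asymptotically normal and efficient whether or not the Fisher information is finite. It is a zero-crossing of an untruncated score function, built from the nonparametric maximum likelihood estimator (MLE) of the error distribution. If the error density jumps at an endpoint of its support, the rate is $\sqrt{n\log n}$. The limiting covariance then cannot be improved even if the error distribution is known up to location and scale. For densities bounded away from zero, we also show that the kernel-based score estimate of Groeneboom and Hendrickx has this rate once its truncation is removed, with efficiency $81/91$.

## 1. Introduction

In many studies a response $Y$ cannot be measured, and all that is recorded is whether it lies below an inspection value $T$. We consider such current status data when $Y$ depends linearly on covariates $X$ and the error distribution $F_0$ is unknown. The problem is essentially the binary choice problem of econometrics.

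The information bound for the regression parameter goes back to Cosslett [4]. Efficient estimates were constructed by Klein and Spady [8], Li and Zhang [9], and Murphy, van der Vaart and Wellner [12]. They use vanishing truncation sequences, or assume that $F_0$ stays away from $0$ and $1$ on the range of the data. Han's rank estimate [7] needs no smoothing and is $\sqrt n$-consistent [15], but is not efficient.

Groeneboom and Hendrickx [6] introduced score estimates based on the MLE of $F_0$. They keep the observations at which the MLE lies in $[\epsilon,1-\epsilon]$, for a fixed $\epsilon>0$. Their sharpest result for these estimates, [6, Theorem 4.2], gives a normal limit at rate $\sqrt n$ with covariance $I_\epsilon^{-1}$, where $I_\epsilon$ is a truncated information matrix. In [6, Remark 2.1] they note that the full information may be infinite, report simulations suggesting a faster rate for uniform errors, and leave this case open. The method has since been extended to monotone single index models [1, 2] and ordered responses [10], again at rate $\sqrt n$. We know of no published limit law at a faster rate in this semiparametric model, nor of a matching efficiency bound.

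Infinite information is not exceptional. A customary assumption in current status theory is that the error density and the density of the observation times are both bounded away from zero on the support of $F_0$. With nondegenerate covariates, this assumption forces the information to be infinite.

We prove three results. First, for an untruncated score estimate, the conclusion of [6, Theorem 4.2] holds with $I_\epsilon$ replaced by $I_{1/\sqrt n}$, whether or not this matrix stays bounded. Second, this normalization is optimal, including the constant. Third, we find the limit law of the estimate of [6, Theorem 4.2] itself at $\epsilon=0$, for error densities bounded away from zero.

The rate $\sqrt{n\log n}$ is familiar from parametric location models whose density vanishes linearly at an endpoint; see Woodroofe [19] and Smith [17]. The mechanism here is the same, since the residuals $T-\beta_0'X$ of the observations with $Y\le T$ have such a density. The new difficulty is that $F_0$ must be estimated on all scales near its unknown endpoints.

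Section 2 introduces the score function, and Section 3 describes the MLE near the endpoints. The main results are in Section 4, followed by a discussion in Section 5. The proofs are in the Appendix.

## 2. Model description

We observe $n$ independent copies of $(T,X,\Delta)$, where
$$\Delta=1\{\beta_0'X+e\le T\},\qquad \beta_0\in\mathbb R^k.$$
The error $e$ has distribution function $F_0$ and is independent of $(T,X)$. We write $P$ for the law of one observation, $\mathbb P_n$ for the empirical measure, $f_0=F_0'$ and $q=F_0^{-1}$. Put $U_\beta=T-\beta'X$, let $g_\beta$ be its density, and let
$$\phi_\beta(u)=E(X\mid U_\beta=u),\qquad \Sigma_\beta(u)=\operatorname{Cov}(X\mid U_\beta=u).$$
The subscript is dropped when $\beta=\beta_0$.

For fixed $\beta$, the MLE $\hat F_\beta$ is the isotonic regression of the $\Delta_i$ on the $U_{\beta,i}$. We take it to be a right-continuous step function that is zero to the left of the data and jumps only at observations. We use two standard facts [14, Chapter 1]. If $\operatorname{Av}_\beta[s,t]$ is the average of the $\Delta_i$ with $s\le U_{\beta,i}\le t$, then at each observed value $u$,
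$$\hat F_\beta(u)=\min_{t\ge u}\max_{s\le u}\operatorname{Av}_\beta[s,t]=\max_{s\le u}\min_{t\ge u}\operatorname{Av}_\beta[s,t].\tag{2.1}$$
Moreover, the function
$$D_\beta(u)=\mathbb P_n\big[\{\Delta-\hat F_\beta(U_\beta)\}1\{U_\beta\le u\}\big]\tag{2.2}$$
is nonnegative, and it vanishes at infinity and just to the left of each jump of $\hat F_\beta$.

Let $\rho(\delta,y)=(\delta-y)/\{y(1-y)\}$ for $0<y<1$, and $\rho(\delta,y)=0$ for $y\in\{0,1\}$. Given a density estimate $\hat f_\beta$, the untruncated score function is
$$\psi_n(\beta)=\mathbb P_n\big[X\,\hat f_\beta(U_\beta)\,\rho(\Delta,\hat F_\beta(U_\beta))\big].\tag{2.3}$$
As in [6], a *zero-crossing* is a point such that no component of $\psi_n$ is strictly positive, or strictly negative, throughout a neighborhood of it.

A *block* is the set of observations at which $\hat F_\beta$ takes a given value. That value is the proportion of ones in the block. Hence every block $B$ satisfies
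$$\sum_{i\in B}|\rho(\Delta_i,\hat F_\beta(U_{\beta,i}))|\le 2|B|.\tag{2.4}$$

The truncated information of [6] can be written as
$$I_\epsilon=\int_\epsilon^{1-\epsilon}\frac{(f_0\,g\,\Sigma)(q(y))}{y(1-y)}\,dy.\tag{2.5}$$
We put $\mathcal I_n=I_{1/\sqrt n}$. If $f_0$ has one-sided limits $f_0(a)$ and $f_0(b)$ at the endpoints of its support $[a,b]$, then under the assumptions below
$$\frac{\mathcal I_n}{\log n}\longrightarrow\Lambda:=\tfrac12\big\{f_0(a)g(a)\Sigma(a)+f_0(b)g(b)\Sigma(b)\big\}.\tag{2.6}$$

Our running example is the simulation design of [6]. There $T$ and $X$ are independent and uniform on $(0,2)$, $\beta_0=1/2$, and $[a,b]=[0.375,0.625]$. On this interval $g=1/2$ and $\Sigma=1/3$. The parabolic error density used in [6] gives $I_0=6\log 3$. Uniform errors give $I_0=\infty$ and $\Lambda=2/3$.

## 3. Behavior of the maximum likelihood estimator near the endpoints

We make the following assumptions.

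- **(B1)** $F_0$ has compact support $[a,b]$ and a bounded density $f_0$, which is positive and locally Lipschitz on $(a,b)$. The function $F_0(1-F_0)|f_0'|/f_0^2$ is essentially bounded there.
- **(B2)** $\|X\|\le R$ for a constant $R$, and the densities $g_\beta$ are uniformly bounded for $\beta$ near $\beta_0$. On a neighborhood of $\{\beta_0\}\times[a,b]$, the functions $g_\beta(u)$, $\phi_\beta(u)$ and $\Sigma_\beta(u)$ are Lipschitz in $(\beta,u)$, with $g_\beta(u)>0$ and $\Sigma_\beta(u)$ positive definite.

The last part of (B1) is the condition of Csörgő and Révész [5]. Assumption (B1) holds for every log-concave density with compact support, and for every density that is Lipschitz and positive on $[a,b]$. Compared with [6, Theorem 4.2], we need fewer derivatives in $u$. On the other hand, our conditions extend to the endpoints, are Lipschitz in $\beta$, and include nonsingularity of $\Sigma$. Section 4.4 treats designs that cover only one endpoint.

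We divide $(0,1)$ into *bands*: the intervals $[p/2,p]$ with $p=2^{-j}$, $j\ge1$, and their reflections about $1/2$. Let $J=\lfloor\log_4n\rfloor$. To a lower band we attach the numbers
$$f=f_0(q(p)),\qquad \ell=p/f,\qquad N=np\ell,\qquad m=\max(1,J-j),$$
$$\eta=N^{-1/5},\qquad r=N^{-1/11}(nf)^{-1/2},$$
and the nested intervals
$$W_i=\big[q(p/(2+i)),\ q(p(1+i/8))\big],\qquad i=0,1,2,3.$$
Thus $W_0$ is the image of the band under $q$, and $N$ is the order of the number of ones observed in it. Upper bands are treated through the reflection $(T,X,\Delta)\mapsto(-T,-X,1-\Delta)$. The choice between left and right continuity plays no role in the arguments, so we write them for lower bands only.

Fix $M<\infty$, and let $\Theta_n=\{\beta:\|\beta-\beta_0\|\le M/\sqrt n\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $M$ and on the model, but not on $n$, $\beta$ or the band.

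By (B1), the derivative of $\log f_0(q(y))$ is $O(1/\{y(1-y)\})$. It follows that on $W_3$
$$F_0\asymp p,\qquad f_0\asymp f,\qquad |f_0'|\lesssim f/\ell.$$
The lengths of the $W_i$, and the distances between their successive endpoints, are therefore of order $\ell$. Also,
$$f\lesssim1,\qquad \ell\lesssim1,\qquad n^{-1/2}=\ell\sqrt{f/N}\lesssim \ell N^{-1/2}.\tag{3.1}$$
Each band contributes to (2.5) a matrix with eigenvalues of order $f$. Let $s_n$ be the sum of $f$ over all bands with $j\le J$. Then the eigenvalues of $\mathcal I_n$ are of order $s_n$, and $1\lesssim s_n\lesssim\log n$.

The next three lemmas assume (B1) and (B2). The cutoff in the first is used only in the proofs.

**Lemma 3.1.** *There are numbers $p_n=2^{-j_n}$ with the following properties. Call a band regular if it lies in $[p_n,1-p_n]$. Then*
$$p_n=o\big(\sqrt{s_n/n}\big),\qquad I_{p_n}-\mathcal I_n=o(s_n),\qquad \sum_{\rm regular}N^{-1/12}\to0,\qquad \sum_{\rm regular}f/m=o(s_n).$$
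*If $s_n\to\infty$, one can take $p_n\asymp s_n^{1/4}n^{-1/2}$.*

In particular, $N\to\infty$ uniformly over regular bands, and $m\lesssim\log N$ on them.

**Lemma 3.2.** *With probability tending to one, for all regular bands and all $\beta\in\Theta_n$,*
$$\sup_{u\in W_2}|\hat F_\beta(u)-F_0(u)|\lesssim\eta p.$$

For an interval $L$, define
$$H_\beta(L)=\mathbb P_n\big[X\rho(\Delta,\hat F_\beta(U_\beta))1_L(U_\beta)\big],$$
$$\bar H_\beta(L)=\mathbb P_n\big[\{X-\phi(U)\}\rho(\Delta,F_0(U))1_L(U)\big]+\int_L\frac{f_0\,g\,\Sigma}{F_0(1-F_0)}\,du\;(\beta-\beta_0).$$
These set functions are additive, and $\psi_n(\beta)=\int\hat f_\beta\,dH_\beta$.

**Lemma 3.3.** *With probability tending to one, for all regular bands, all $\beta\in\Theta_n$ and all intervals $L\subset W_1$:*

(i) $\|H_\beta(L)-\bar H_\beta(L)\|\lesssim r$.

(ii) $\|\bar H_\beta(L)\|\lesssim\sqrt{\log N/(nf)}$. *If $|L|\lesssim\eta\ell$, then $\|\bar H_\beta(L)\|\lesssim r$.*

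## 4. Efficient estimation of the regression parameter

### 4.1. An efficient estimate without truncation

Split every band into $m$ equal *cells* $[y,y')$, with $m=\max(1,J-j)$ as above. For each cell, let
$$\hat L=\{u:y\le\hat F_\beta(u)<y'\},\qquad \hat f_\beta(u)=\frac{y'-y}{|\hat L|}\quad\text{for }u\in\hat L.\tag{4.1}$$
Put $\hat f_\beta=0$ on an unbounded $\hat L$ and wherever $\hat F_\beta\in\{0,1\}$. Estimating a density from quantile spacings is classical; see, for example, [13]. The grid here depends only on $n$.

Let $\tilde\beta_n$ be any $\sqrt n$-consistent estimate. Lemma 6.1 shows that Han's estimate is one under our assumptions. Define $\hat\beta_n$ as a zero-crossing of (2.3), with the density estimate (4.1), that is closest to $\tilde\beta_n$. The set of zero-crossings is closed, so this makes sense whenever it is nonempty. Finally, let
$$S_n=\mathbb P_n\big[\{X-\phi(U)\}f_0(U)\rho(\Delta,F_0(U))\,1\{n^{-1/2}\le F_0(U)\le1-n^{-1/2}\}\big]$$
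and $Z_n=-\sqrt n\,\mathcal I_n^{-1/2}S_n$.

**Theorem 4.1.** *Assume (B1) and (B2).*

(i) [Existence of a root] *A zero-crossing exists with probability tending to one.*

(ii) [Rate] $\hat\beta_n-\beta_0=O_p((ns_n)^{-1/2})$.

(iii) [Asymptotic normality]
$$(n\mathcal I_n)^{1/2}(\hat\beta_n-\beta_0)=Z_n+o_p(1)\xrightarrow{d}N(0,\mathrm{Id}_k).$$

*In particular, if $I_0$ is finite, then $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I_0^{-1})$. If $f_0$ has limits at $a$ and $b$ that are not both zero, then*
$$\sqrt{n\log n}\,(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,\Lambda^{-1}).$$

In the running example, the same estimate has limiting variance $1/(6\log3)$ at rate $\sqrt n$ for parabolic errors, and $3/2$ at rate $\sqrt{n\log n}$ for uniform errors. Intermediate rates also occur. A density proportional to $1/\log(1/t)$ at small distance $t$ from the endpoints gives the rate $\sqrt{n\log\log n}$.

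**Remark 4.1.** Confidence sets do not require knowledge of the rate. Form the matrix with columns $\sqrt n\{\psi_n(\hat\beta_n+v/\sqrt n)-\psi_n(\hat\beta_n)\}$, where $v$ runs through the standard basis. By (6.7) it equals $\mathcal I_n+o_p(s_n)$. Its symmetric part can therefore replace $\mathcal I_n$ in (iii).

**Road map of the proof.** Lemma 3.3 linearizes the score on each regular band. The errors decrease geometrically away from the cutoff, so they can be summed although the number of bands grows. Beyond the cutoff we use no approximation of the MLE. There, (2.4) shows that a cell $[y,y')$ contributes $O(y'-y)$ to the score, because the length of $\hat L$ cancels. This is why truncation is unnecessary.

### 4.2. The efficiency bound

Let $\chi_n:\mathbb R\to\mathbb R^k$ be twice continuously differentiable, with uniformly bounded first derivatives, and suppose that $\chi_n\to\phi$ uniformly on $[a,b]$. If $s_n\to\infty$, we may instead take $\chi_n$ to be the affine function that agrees with $\phi$ at $a$ and $b$. For $t\in\mathbb R^k$, let $P_{n,t}$ be the law of the sample when the design is unchanged and the parameters are
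$$\beta_{n,t}=\beta_0+\theta,\qquad F_{n,t}(u)=F_0(u+\theta'\chi_n(u)),\qquad \theta=(n\mathcal I_n)^{-1/2}t.$$
For bounded $t$ and large $n$, $F_{n,t}$ is a distribution function. It satisfies (B1), because $F_0(1-F_0)/f_0$ is bounded by (3.1).

**Theorem 4.2.** *Assume (B1) and (B2). Under $P_{n,0}$, for every bounded sequence $t=t_n$,*
$$\log\frac{dP_{n,t}}{dP_{n,0}}=t'Z_n-\tfrac12\|t\|^2+o_p(1).$$
*Hence, for every sequence of estimates $\beta_n^*$ and every continuous loss $w\ge0$ with convex symmetric sublevel sets,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|t\|\le c}E_{n,t}\,w\big((n\mathcal I_n)^{1/2}(\beta_n^*-\beta_{n,t})\big)\ \ge\ E\,w(Z),\qquad Z\sim N(0,\mathrm{Id}_k).$$
*For bounded $w$, the estimate of Theorem 4.1 gives equality.*

With the affine choice, $F_{n,t}$ lies in the location-scale family of $F_0$. So when the information is infinite, knowing the shape of the error distribution gives no first-order gain.

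### 4.3. The kernel-based estimate with $\epsilon=0$

The estimate of [6, Theorem 4.2] uses
$$\hat f_\beta(u)=\int K_h(u-v)\,d\hat F_\beta(v),\qquad K_h=h^{-1}K(\cdot/h),\tag{4.2}$$
where $K$ is a symmetric, twice continuously differentiable density with support $[-1,1]$. We also assume that $K''$ has bounded variation, which holds for the triweight kernel used in [6].

**Theorem 4.3.** *Assume (B2), and let $f_0$ be Lipschitz and positive on its support $[a,b]$. Use (4.2) in (2.3), with $h\asymp n^{-\gamma}$ and $0<\gamma<1/6$. Then a zero-crossing exists with probability tending to one, and a zero-crossing $\check\beta_n$ closest to $\tilde\beta_n$ satisfies*
$$\sqrt{n\log n}\,(\check\beta_n-\beta_0)\xrightarrow{d}N\Big(0,\ \frac{1+6\gamma}{(1+2\gamma)^2}\,\Lambda^{-1}\Big).$$

The factor exceeds one throughout this range of $\gamma$. For the choice $\gamma=1/7$ of [6] it equals $91/81$. The loss arises because the kernel estimate is about half the true density close to an endpoint, and a fixed proportion of the information lies there.

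### 4.4. Truncation

The two endpoints can be treated separately. Suppose that (2.3) is restricted to $\hat F_\beta<1-\epsilon$, where $\epsilon$ is a fixed power of $1/2$. The bands above $1-\epsilon$ then disappear from the proof of Theorem 4.1. That theorem holds with $\mathcal I_n$ and $S_n$ restricted to $F_0\le1-\epsilon$. The conditions on $f_0$ and the local conditions in (B2) are needed only from $a$ up to $q(1-\epsilon/3)$, and $F_0$ may be arbitrary beyond that point.

This version covers exponential errors. It also covers the example of [6, Remark 2.1], where $T$, $X$ and $e$ are independent and uniform on $[0,1]$, $\beta_0=1/2$, and $g$ vanishes at the right endpoint. There $f_0(0)=g(0)=1$ and $\Sigma(0)=1/12$, so
$$\sqrt{n\log n}\,(\hat\beta_n-\tfrac12)\xrightarrow{d}N(0,24).$$

## 5. Discussion

Under (B1) and (B2), the attainable precision is described by the information truncated at the level $n^{-1/2}$. A small fixed truncation level costs little when the information is finite. When it is infinite, any estimate with a nondegenerate limit at rate $\sqrt n$ has efficiency zero.

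We have not treated unbounded error densities, such as $F_0(a+t)\asymp t^\alpha$ with $\alpha<1$. The parametric theory [17] suggests non-Gaussian limits there. Our results concern the zero-crossing closest to a preliminary estimate, and do not exclude other crossings further away. Finally, (4.1) is still a form of smoothing, although it leaves no bandwidth to be chosen.

## 6. Appendix

Throughout, $\theta=\beta-\beta_0$. When $P$ is applied to an expression containing $\hat F_\beta$, that function is held fixed. Outer probabilities are used where needed.

### 6.1. Preliminaries

**Proof of Lemma 3.1.** Note that $N\asymp4^{J-j}/f$ and $2^{-J}\asymp n^{-1/2}$.

Suppose first that $s_n\to\infty$. Take $j_n=J-\lfloor\frac14\log_2s_n\rfloor$, so that $p_n\asymp s_n^{1/4}n^{-1/2}$. The bands between $j_n$ and $J$ carry information $O(\log s_n)$. The sum of $N^{-1/12}$ over regular bands is $O(4^{-(J-j_n)/12})$, and $m\ge J-j_n\to\infty$ on these bands. This gives all four claims.

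Suppose now that $s_n$ is bounded. Then $\sum f<\infty$ over all bands, so $\mu_n=\sup_{j\ge J/2}f\to0$. Take $j_n=J+i_n$, where $i_n\to\infty$ and $4^{i_n}\mu_n\to0$. Then $p_n=o(n^{-1/2})$, and both information matrices tend to $I_0$. The sum of $N^{-1/12}$ is $O(4^{-J/24}+(4^{i_n}\mu_n)^{1/12})$. The last claim follows by dominated convergence. ∎

We use the Vapnik–Chervonenkis relative deviation inequalities in the form given in [3]. Let $\mathcal E$ be a class of sets, and let $\mathcal S$ be the number of subsets that it cuts out of a sample of size $2n$. Then each of
$$\sup_{E\in\mathcal E}\frac{P(E)-\mathbb P_n(E)}{\sqrt{P(E)}},\qquad \sup_{E\in\mathcal E}\frac{\mathbb P_n(E)-P(E)}{\sqrt{\mathbb P_n(E)}}$$
exceeds $x$ with probability at most $4E(\mathcal S)e^{-nx^2/4}$.

Take for $\mathcal E$ the intersections of at most ten open or closed half-spaces in $(t,x)$-space. This class has finite VC dimension. So, with probability tending to one, for all $E\in\mathcal E$,
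$$|(\mathbb P_n-P)1_E|+|(\mathbb P_n-P)\Delta1_E|\lesssim\sqrt{P(E)\log n/n}+\log n/n.\tag{6.1}$$

On a regular band we can replace $\log n$ by $\log N$. The set $\{\Delta=1,\ U\in W_3\}$ has probability of order $N/n$. By Sauer's lemma, its intersections with members of $\mathcal E$ have $E(\mathcal S)\lesssim N^C$. Take $x^2$ to be a large multiple of $\log N/n$. Outside an event of probability $O(1/N)$, all $E\in\mathcal E$ contained in $\{U\in W_3\}$ then satisfy
$$|(\mathbb P_n-P)\Delta1_E|\lesssim\sqrt{pP(E)\log N/n}+\log N/n.$$
The exceptional probabilities sum to $o(1)$ by Lemma 3.1.

By (6.1), the same bound holds for $p|(\mathbb P_n-P)1_E|$, because $p\log n\lesssim\log N$. Indeed, either $p\le1/\log n$ or $N\gtrsim n/\log^2n$. Since $\sqrt{p\ell/n}=p/\sqrt{nf}=\sqrt N/n$, we conclude that with probability tending to one, for all regular bands and all such $E$,
$$p^{-1}|(\mathbb P_n-P)\Delta1_E|+|(\mathbb P_n-P)1_E|\lesssim\begin{cases}\sqrt{\log N/(nf)}&\text{always},\\ r&\text{if }P(E)\lesssim\eta\ell.\end{cases}\tag{6.2}$$

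We also need a local form of Marshall's inequality [11]. If $u$ lies in an interval $[\tau,\tau')$ that is a level set of $\hat F_\beta$, then
$$0\le D_\beta(u)\le\sup_{L\subset[\tau,\tau')}\big|\mathbb P_n[\{\Delta-F_0(U_\beta)\}1_L(U_\beta)]\big|,\tag{6.3}$$
where $L$ ranges over intervals. To see this, let $c=\hat F_\beta(u)$. By the properties of (2.2),
$$D_\beta(u)=\mathbb P_n[(\Delta-c)1_{[\tau,u]}(U_\beta)]=\mathbb P_n[(c-\Delta)1_{(u,\tau')}(U_\beta)].$$
If $F_0(u)\le c$, replacing $c$ by $F_0(U_\beta)$ does not decrease the first expression. Otherwise, it does not decrease the second. The same bound holds for $D_\beta(u-)$.

### 6.2. Behavior of the maximum likelihood estimator

**Proof of Lemma 3.2.** Put $d=RM/\sqrt n$. Then $|U_\beta-U|\le d\lesssim\ell N^{-1/2}$. By (6.1), every interval of length $2d$ contains $O(\sqrt n)$ of the $U_i$. Every subinterval of $W_3$ of length $\eta\ell/2$ contains at least $\nu\asymp n\eta\ell$ of them. By (3.1),
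$$\sqrt n/\nu\lesssim N^{-3/10}\le\eta.$$

Take a grid of mesh $\eta\ell$ in $W_3$. For a grid point $v$, the variables $1\{e_i\le v\}$ are i.i.d. with mean $F_0(v)\asymp p$, and are independent of the $U_i$. List those with $U_i\le v$ in order of decreasing $U_i$, and those with $U_i\ge v$ in order of increasing $U_i$.

The Hájek–Rényi inequality says that, for i.i.d. variables with variance $\sigma^2$, the probability that some initial segment of length at least $\nu$ has an average further than $x$ from the mean is at most $2\sigma^2/(\nu x^2)$. So, outside an event of probability $O(1/(N\eta^3))$, all these averages in both lists are within $\eta p$ of $F_0(v)$. The union over the grid has probability $O(N^{-1/5})$, and the sum over regular bands tends to zero.

Let $u$ be an observed value of $U_\beta$ within distance $\eta\ell$ of $W_2$. Choose a grid point $v\in[u+2\eta\ell,u+3\eta\ell]$. For $s\le u$, the set $\{i:s\le U_{\beta,i}\le v-d\}$ has at least $\nu$ elements. It is contained in the initial segment $\{i:s-d\le U_i\le v\}$ and omits only $O(\sqrt n)$ of its elements. On that segment $\Delta_i\le1\{e_i\le v\}$. Hence
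$$\operatorname{Av}_\beta[s,v-d]\le(1+C\eta)\{F_0(v)+\eta p\}\le F_0(u)+C'\eta p.$$
By (2.1), this is also an upper bound for $\hat F_\beta(u)$.

For the lower bound, choose a grid point $v\in[u-3\eta\ell,u-2\eta\ell]$. For $t\ge u$, the set $\{i:v-d\le U_{\beta,i}\le t\}$ consists of the initial segment $\{i:v\le U_i\le t-d\}$ and $O(\sqrt n)$ further elements. The segment has at least $\nu$ elements, and on it $\Delta_i\ge1\{e_i\le v\}$. So (2.1) gives $\hat F_\beta(u)\ge F_0(u)-C'\eta p$.

Every point of $W_2$ has observations within distance $\eta\ell$ on both sides. Monotonicity therefore extends the bounds to all of $W_2$. ∎

**Proof of Lemma 3.3.** We work on the events of (6.2) and Lemma 3.2. Write
$$\rho(\delta,y)=\delta\kappa_1(y)-\kappa_0(y),\qquad \kappa_1(y)=\frac1{y(1-y)},\qquad \kappa_0(y)=\frac1{1-y}.$$
In $H_\beta(L)$, split $X$ into $\phi(U_\beta)$ and $X-\phi(U_\beta)$.

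*Step 1: the term containing $\phi(U_\beta)$.* By Lemma 3.2 and $f_0\asymp f$, a level set of $\hat F_\beta$ that meets $W_1$ has length $O(\eta\ell)$. For an interval $L'$ inside it,
$$\big|P[\{\Delta-F_0(U_\beta)\}1_{L'}(U_\beta)]\big|\lesssim\eta\ell f\,n^{-1/2}\lesssim pr.$$
The corresponding $(\mathbb P_n-P)$-term is also $O(pr)$. This follows from (6.2) after writing $F_0(U_\beta)=\int_0^{2p}1\{F_0(U_\beta)>y\}\,dy$.

Thus (6.3) gives $D_\beta\lesssim pr$ on $W_1$. On that interval, $\phi\,\kappa_1(\hat F_\beta)$ has supremum and total variation $O(1/p)$. Summation by parts yields
$$\mathbb P_n\big[\phi(U_\beta)\rho(\Delta,\hat F_\beta(U_\beta))1_L(U_\beta)\big]=\int_L\phi\,\kappa_1(\hat F_\beta)\,dD_\beta=O(r).$$

*Step 2: the mean of the other term.* Put
$$\zeta=\{X-\phi(U_\beta)\}\rho(\Delta,\hat F_\beta(U_\beta))1_L(U_\beta).$$
Then
$$P\zeta=\int_Lg_\beta(u)\kappa_1(\hat F_\beta(u))\,E\big[\{X-\phi(u)\}\{F_0(u+\theta'X)-\hat F_\beta(u)\}\mid U_\beta=u\big]\,du.$$
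The conditional expectation is a covariance plus a product of means. The covariance is $f_0(u)\Sigma_\beta(u)\theta+O(f\|\theta\|^2/\ell)$. The product of means is $O(\|\theta\|(\eta p+f\|\theta\|))$, because $\phi_\beta-\phi=O(\|\theta\|)$. By (3.1) and (B2), their sum is
$$f_0(u)\Sigma(u)\theta+O(f\eta\|\theta\|).$$
Also $g_\beta\kappa_1(\hat F_\beta)=g\,\kappa_1(F_0)\{1+O(\eta)\}$. So $P\zeta$ equals the second term of $\bar H_\beta(L)$, up to $O(\eta\|\theta\|)=O(r)$.

*Step 3: its fluctuation.* Put
$$\zeta_0=\{X-\phi(U)\}\rho(\Delta,F_0(U))1_L(U),$$
so that $P\zeta_0=0$. Both $\zeta$ and $\zeta_0$ vanish outside $E_0=\{U\in W_2,\ U_\beta\in W_2\}$.

On $E_0$, each coordinate of $X$, $\phi(U)$ or $\phi(U_\beta)$ is a bounded constant plus an integral of half-space indicators against a signed measure of bounded total variation. Similarly,
$$\kappa_i(\hat F_\beta(U_\beta))=\kappa_i(p/5)+\int_{p/5}^{11p/8}\kappa_i'(y)\,1\{\hat F_\beta(U_\beta)\ge y\}\,dy,$$
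and the same formula holds with $F_0(U)$. Here the constant and the total mass are $O(1/p)$ for $i=1$ and $O(1)$ for $i=0$.

In passing from $\zeta$ to $\zeta_0$, the measures stay the same and only the half-spaces change. Sets $\{U_\beta\ge v\}$ become $\{U\ge v\}$, and sets $\{\hat F_\beta(U_\beta)\ge y\}$ become $\{F_0(U)\ge y\}$. By (3.1) and Lemma 3.2, each pair differs within $E_0$ by a set of probability $O(\eta\ell)$. Replacing one factor at a time and applying (6.2) gives $(\mathbb P_n-P)(\zeta-\zeta_0)=O(r)$. This proves (i).

The same representation and (6.2) bound $\mathbb P_n\zeta_0$ as required in (ii). The second term of $\bar H_\beta(L)$ is $O(\|\theta\|\,|L|/\ell)$, which also satisfies both bounds. ∎

### 6.3. The preliminary estimate

The following argument is that of Sherman [15], checked under our assumptions.

**Lemma 6.1.** *Under (B1) and (B2), any maximizer over $\mathbb R^k$ of*
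$$\Gamma_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i(1-\Delta_j)1\{U_{\beta,i}>U_{\beta,j}\}$$
*is $\sqrt n$-consistent.*

**Proof.** Let $\Gamma=E\Gamma_n$. Comparing the two orderings of a pair gives
$$\Gamma(\beta_0)-\Gamma(\beta)\ge E\big[\{F_0(U_1)-F_0(U_2)\}1\{0<U_1-U_2\le\theta'(X_1-X_2)\}\big].$$
Condition on $U_1$ and $U_2$ in a fixed compact subinterval of $(a,b)$. The variable $\theta'(X_1-X_2)/\|\theta\|$ is bounded, its variance is bounded away from zero, and its mean is $O(|U_1-U_2|)$. When $|U_1-U_2|$ is small, it therefore exceeds some $c>0$ with probability at least $c$. Integration gives
$$\Gamma(\beta_0)-\Gamma(\beta)\gtrsim\min(\|\theta\|^2,1).\tag{6.4}$$

The kernels form a bounded VC class. The degenerate part of the Hoeffding decomposition of such a second-order $U$-process is uniformly $O_p(1/n)$ [16]. Hence, uniformly in $\beta$,
$$\Gamma_n(\beta)=\Gamma(\beta)+(\mathbb P_n-P)\pi_\beta+O_p(1/n),$$
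where $\pi_\beta$ is the sum of the two first projections of the kernel. These projections are averages of indicators from a VC class. So $\Gamma_n\to\Gamma$ uniformly in probability, and (6.4) gives consistency.

Near $\beta_0$, the map $\beta\mapsto\pi_\beta$ is Lipschitz in the supremum norm, because $X$ and $g_\beta$ are bounded. Therefore
$$E\sup_{\|\theta\|\le x}|(\mathbb P_n-P)(\pi_\beta-\pi_{\beta_0})|\lesssim x/\sqrt n$$
for small $x$. This modulus and (6.4) give the rate $\sqrt n$ for any consistent estimate that maximizes the criterion up to $O_p(1/n)$ [18, Theorem 3.2.5]. ∎

### 6.4. Proof of Theorem 4.1

We work on the events of (6.1) and Lemmas 3.2 and 3.3. Put $A_n=[q(p_n),q(1-p_n)]$.

*Cells outside the regular bands.* Suppose that the set $\hat L$ of such a cell is nonempty. It contains a block in which the proportion of ones, or of zeros, lies in $(0,p_n]$. So it contains at least $1/p_n$ observations, and $1/p_n\gg\log n$. By (6.1),
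$$\mathbb P_n(U_\beta\in\hat L)\lesssim P(U_\beta\in\hat L)\lesssim|\hat L|.$$
By (2.4), the contribution of the cell to $\psi_n(\beta)$ has norm at most
$$2R\,\frac{y'-y}{|\hat L|}\,\mathbb P_n(U_\beta\in\hat L)\lesssim y'-y.\tag{6.5}$$
All these cells together contribute $O(p_n)$.

*Cells in a regular band.* Let $L=[q(y),q(y'))$, and define the deterministic function $f_n=(y'-y)/|L|$ on $L$. Then $|L|\asymp\ell/m$ and $f_n\asymp f$. By Lemma 3.2, the endpoints of $\hat L$ are within $O(\eta\ell)$ of those of $L$. So the value of $\hat f_\beta$ on $\hat L$ is $f_n\{1+O(m\eta)\}$. By Lemma 3.3, the cell contributes
$$f_n\bar H_\beta(L)+O\Big(fr+fm\eta\sqrt{\log N/(nf)}\Big)=f_n\bar H_\beta(L)+O(fr).$$
The total error for the $m\lesssim\log N$ cells of the band is $O(n^{-1/2}N^{-1/12})$. Summing over the bands and using Lemma 3.1, we obtain, uniformly on $\Theta_n$,
$$\psi_n(\beta)=\int_{A_n}f_n\,d\bar H_\beta+o\big(\sqrt{s_n/n}\big).\tag{6.6}$$

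*Linear expansion.* On each band, $|f_n/f_0-1|\lesssim1/m$. Replace $f_n$ by $f_0$ in (6.6). This changes the coefficient of $\theta$ by $O(\sum f/m)=o(s_n)$. It changes the random term by a centered vector with second moment $O(n^{-1}\sum f/m^2)=o(s_n/n)$. By Lemma 3.1, moving the cutoff from $p_n$ to $n^{-1/2}$ causes changes of the same orders. Hence, for every fixed $M$ and uniformly on $\Theta_n$,
$$\psi_n(\beta)=S_n+\mathcal I_n\theta+o_p\big(\sqrt{s_n/n}\big)+o(s_n\|\theta\|).\tag{6.7}$$

With the cutoff at $p_n$, the summands of $S_n$ are centered and have covariance $I_{p_n}$. They are bounded by $C\max_{\rm regular}\ell^{-1}$, which is $o(\sqrt n)$ by (3.1). Lindeberg's theorem gives $Z_n\xrightarrow{d}N(0,\mathrm{Id}_k)$.

*Existence.* We use the mollification argument of [6]. Take $c$ large, and then take $M$ so that the ball $\|\theta\|\le c/\sqrt{ns_n}$ lies in the interior of $\Theta_n$. By (6.7), for large $n$ and with probability as close to one as we please, every sufficiently fine mollification of $\psi_n$ has positive inner product with $\theta$ on the boundary of this ball. By Brouwer's theorem it has a zero in the ball.

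A limit point of these zeros, as the support of the mollifier shrinks, is a zero-crossing. Otherwise some component of $\psi_n$ would have a constant strict sign near that point, and so would its mollifications. This proves (i), and shows that there is a zero-crossing within $O_p(n^{-1/2})$ of $\beta_0$.

*Limit law.* Since $\tilde\beta_n$ is $\sqrt n$-consistent, it follows that $\hat\theta=\hat\beta_n-\beta_0=O_p(n^{-1/2})$. Each component of $\psi_n$ takes nonnegative and nonpositive values arbitrarily close to $\hat\beta_n$. So (6.7) implies
$$\|S_n+\mathcal I_n\hat\theta\|=o_p\big(\sqrt{s_n/n}+s_n\|\hat\theta\|\big).$$
The eigenvalues of $\mathcal I_n$ are of order $s_n$, and $S_n=O_p(\sqrt{s_n/n})$. This gives first (ii) and then (iii). The two special cases follow from $\mathcal I_n\to I_0$ and from (2.6). ∎

### 6.5. Proof of Theorem 4.2

Under $P_{n,t}$, the conditional probability of $\Delta=1$ is $F_0(U-V)$, where
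$$V=\theta'X-\theta'\chi_n(U-\theta'X).$$
For large $n$, this probability differs from $F_0(U)$ only if $U\in[a-1,b+1]$. There
$$V=\theta'\{X-\chi_n(U)\}+O(\|\theta\|^2),\qquad |V|\le d_n:=C(ns_n)^{-1/2}.$$

By (3.1), $d_n/\ell\to0$ uniformly over regular bands. Hence
$$nE\big[|F_0(U-V)-F_0(U)|;\,U<q(p_n)\big]\lesssim n\int_{-\infty}^{q(p_n)}\{F_0(u+d_n)-F_0(u-d_n)\}\,du\lesssim nd_np_n.$$
This tends to zero by Lemma 3.1, and the upper endpoint is treated in the same way. Up to $o(1)$ in total variation, we may therefore change the conditional probabilities only when $U\in A_n$. The log likelihood ratio is then $\sum_i\log(1+\xi_i)$, where the $\xi_i$ are independent copies of
$$\xi=\{F_0(U-V)-F_0(U)\}\,\rho(\Delta,F_0(U))\,1_{A_n}(U).$$
These variables are centered, and they are bounded by $C\max_{\rm regular}d_n/\ell=o(1)$.

Uniformly on $A_n$, we have $F_0(U-V)-F_0(U)=-f_0(U)V\{1+o(1)\}$. Moreover,
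$$\int_{A_n}\|\chi_n-\phi\|^2\frac{f_0^2}{F_0(1-F_0)}\,du=o(s_n).$$
For the first choice of $\chi_n$, this follows from uniform convergence. For the affine choice, it holds because $\chi_n-\phi$ tends to zero at both endpoints, while a compact subinterval of $(a,b)$ contributes only $O(1)$. Since $n\|\theta\|^2\lesssim1/s_n$, we get
$$nE\big[\xi+\theta'\{X-\phi(U)\}f_0(U)\rho(\Delta,F_0(U))1_{A_n}(U)\big]^2\to0.$$
Thus $\sum\xi_i=t'Z_n+o_p(1)$ and $nE\xi^2=\|t\|^2+o(1)$. The uniform bound on $\xi$ gives $\sum\xi_i^2=\|t\|^2+o_p(1)$. Expanding the logarithm proves local asymptotic normality.

The lower bound is now the Hájek–Le Cam minimax theorem [18, Theorem 3.11.5], applied to the limit experiment $N(t,\mathrm{Id}_k)$. By Theorem 4.1(iii) and Le Cam's third lemma, $(n\mathcal I_n)^{1/2}(\hat\beta_n-\beta_{n,t_n})$ is asymptotically standard normal under $P_{n,t_n}$ for every bounded sequence $t_n$. This gives equality for bounded $w$. ∎

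### 6.6. Proof of Theorem 4.3

Here (B1) holds, $f\asymp1$ on every band, $s_n\asymp\log n$, and $p_n\asymp n^{-1/2}(\log n)^{1/4}$. All bounds below hold uniformly on $\Theta_n$, with probability tending to one.

*The density estimate.* Since $F_0$ is Lipschitz, (6.1) shows that
$$\sup_L\big|\mathbb P_n[\{\Delta-F_0(U_\beta)\}1_L(U_\beta)]\big|\lesssim\sqrt{\log n/n}.$$
By (6.3), the same bound holds for $D_\beta$, and hence for $\mathbb P_n[(\hat F_\beta-F_0)(U_\beta)1_L(U_\beta)]$. Both distribution functions are mixtures of indicators of half-lines. So (6.1) transfers this bound to $\int_L(\hat F_\beta-F_0)g_\beta\,du$.

The difference $\hat F_\beta-F_0$ vanishes outside a small neighborhood of $[a,b]$, on which $1/g_\beta$ is Lipschitz. Its primitive $Q_\beta$ therefore satisfies $\|Q_\beta\|_\infty\lesssim\sqrt{\log n/n}$. Let $f_h=K_h*f_0$. Then $\hat f_\beta-f_h=K_h''*Q_\beta$, and this function has bounded support. Writing TV for total variation, we get
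$$\|\hat f_\beta-f_h\|_\infty+\operatorname{TV}(\hat f_\beta-f_h)\lesssim h^{-3}\sqrt{\log n/n}\lesssim n^{-c}\tag{6.8}$$
for some $c>0$, because $\gamma<1/6$. In particular, $\hat f_\beta$ has uniformly bounded supremum and total variation.

*The score.* By Lemma 3.2, the observations with $U_\beta<q(p_n)$ and $\hat F_\beta(U_\beta)>0$ belong to blocks contained in $[a-RM/\sqrt n,\ q(2p_n)]$. This interval has length $O(p_n)$. By (2.4) and (6.1), these observations contribute $O(p_n)$, and the same holds at the upper endpoint.

On each regular band, integration by parts, Lemma 3.3 and (6.8) give
$$\int_{W_0}\hat f_\beta\,dH_\beta=\int_{W_0}f_h\,d\bar H_\beta+O\big(r+n^{-c}\sqrt{\log n/n}\big).$$
There are $O(\log n)$ such bands. Summing over them yields
$$\psi_n(\beta)=\int_{A_n}f_h\,d\bar H_\beta+o\big(\sqrt{\log n/n}\big).$$
The integral equals $S_n^*+B_{n,1}\theta$, where $S_n^*$ is centered with covariance $B_{n,2}/n$, and
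$$B_{n,i}=\int_{A_n}\frac{f_h^{\,i}f_0^{2-i}\,g\,\Sigma}{F_0(1-F_0)}\,du,\qquad i=1,2.$$
The summands of $S_n^*$ are $O(1/p_n)=o(\sqrt n)$, so Lindeberg's condition holds.

*The constants.* For $0<t<(b-a)/2$,
$$f_h(a+t)=f_0(a)\int_{-\infty}^{t/h}K(v)\,dv+O(t+h).$$
The integral of $K$ equals $1$ for $t\ge h$, and $\frac12+O(t/h)$ for $t<h$. Also $F_0(1-F_0)=f_0(a)t\{1+O(t)\}$ at $a+t$. Under the measure $dt/t$, the range $t>h$ has mass $\{\gamma+o(1)\}\log n$. The range $q(p_n)-a<t<h$ has mass $\{\frac12-\gamma+o(1)\}\log n$. Adding the contributions of both endpoints,
$$\frac{B_{n,i}}{\log n}\longrightarrow2\big\{\gamma+2^{-i}(\tfrac12-\gamma)\big\}\Lambda.$$
This limit is $\frac12(1+2\gamma)\Lambda$ for $i=1$ and $\frac14(1+6\gamma)\Lambda$ for $i=2$.

The last two steps of Section 6.4 now apply, with $S_n^*$ and $B_{n,1}$ in place of $S_n$ and $\mathcal I_n$. They give the existence of a zero-crossing and
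$$\check\beta_n-\beta_0=-B_{n,1}^{-1}S_n^*+o_p\big((n\log n)^{-1/2}\big).$$
The limiting covariance is $(1+6\gamma)(1+2\gamma)^{-2}\Lambda^{-1}$. ∎
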